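# On Sharp Classes of Tractions and a Lavrentiev Gap in Boundary Control of an Elastic Body with Incomplete Damage

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the boundary control problem of Kogut and Leugering for an elastic body in $\mathbb R^N$ with stress $\zeta A\mathbf e(\mathbf u)$, where the damage field $\zeta$ solves a parabolic equation. We determine which loads guarantee a unique state when $\zeta$ stays away from zero. The damage source is Lipschitz in the strain, and Lipschitz in $\zeta$ with a constant growing at most linearly in the strain. For measurable elasticity tensors and loads in $L^r(0,T;L^2)$, $2\le r<\infty$, the sharp condition is $1/r+N/4\le1$. For $N=3$ and each $r<4$, we construct a composite of two isotropic phases and a source affine in the strain for which an arbitrarily small traction has infinitely many states. For a suitable smooth target, the optimal cost then cannot be approached by tractions in $L^4(0,T;L^2)$, in particular by bounded ones. For small damage in a smooth homogeneous isotropic body with separated clamped and loaded boundaries, $N\ge3$, the sharp space-time exponent for tractions is $(N+1)/2$.

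## 1 Introduction

In damage models of Frémond type [7], a field $\zeta$ with values in $[0,1]$ records the fraction of stiffness that the material retains. For a body $\Omega$, clamped on $S$ and loaded by a traction $\mathbf p$ on $\Gamma=\partial\Omega\setminus S$, one is led to the system

$$-\operatorname{div}(\zeta A\mathbf e(\mathbf u))=\mathbf f,\qquad \mathbf u=0\ \text{on }S,\qquad \zeta A\mathbf e(\mathbf u)\nu=\mathbf p\ \text{on }\Gamma,\tag{1}$$

$$\zeta'-\kappa\Delta\zeta=\phi(x,\mathbf e(\mathbf u),\zeta),\qquad \zeta=1\ \text{on }\Gamma,\qquad\partial_\nu\zeta=0\ \text{on }S,\qquad\zeta(0)=\zeta_0.\tag{2}$$

Kogut and Leugering [9] take $\mathbf p$ from a ball of $L^2((0,T)\times\Gamma)$ as the control. They prove that an optimal triple $(\mathbf p,\zeta,\mathbf u)$ exists, provided that admissible triples exist, $\zeta$ has a suitable lower barrier, and $\phi$ has a weak continuity and boundedness property $(\mathfrak M)$. They work with triples because they expect non-uniqueness, which they attribute to the degeneracy of (1) as $\zeta\to0$ (cf. [17]).

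This suggests an improvement. If the source keeps $\zeta$ away from zero, an optimal traction should determine its state, and regular tractions should approach the optimal cost. We show that, under a Lipschitz condition on the source, this is true in the plane and false in three dimensions. The failure occurs for a source with property $(\mathfrak M)$ and with arbitrarily small damage.

Earlier uniqueness results for such models include those of Kuttler [10] and of Kuttler and Shillor [11]. For viscoelastic bodies, Farshbaf-Shaker and Heinemann [6] construct a control-to-state map in two dimensions for tractions differentiable in time, and Lasarzik, Rocca and Rossi [12] prove weak-strong uniqueness. Gaps between classes of controls are known in other problems, for instance between summable and measure controls [16]. We know of no earlier sharp load class for (1)–(2), nor of a gap in its controls.

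Our uniqueness criterion (Theorem 1) follows from a singular Gronwall argument. The main work is to show that it is sharp:

- Theorem 2 does this for measurable tensors.
- Theorem 3 does it for smooth homogeneous isotropic bodies with small damage. In three dimensions the control space of [9] is exactly critical there.
- Theorem 4 shows that the exponent $4$ remains sharp for bounded Lipschitz sources independent of $\zeta$. That example uses a body force and a non-monotone source.

Theorem 5 draws the consequences for optimal control. All counterexamples start from $\zeta_0=1$, and in Theorems 2, 4 and 5 the tensor depends on $r$.

The stress concentrations we use go back to De Giorgi [5] (see [14] for elasticity). Logarithmic estimates for heat equations with singular potentials appear in [3, 4]. Producing non-uniqueness by amplifying perturbations from ever smaller scales is an idea of [2, 8].

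## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. The set $S$ is closed, and both $S$ and $\Gamma$ have positive surface measure. Put $\Omega_T=(0,T)\times\Omega$, $\Gamma_T=(0,T)\times\Gamma$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$. We choose the origin and the unit of length so that $B=B_1(0)\Subset\Omega$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and

$$\rho_n=4^{-n}.$$

Let $V$ be the $H^1$-closure of the smooth vector fields vanishing on $S$, and $Z$ that of the smooth functions vanishing on $\Gamma$. We assume that $V$ contains every $H^1$ field whose trace vanishes a.e. on $S$. This mild regularity of $S$ is implicit in [9, (12)].

The tensor $A(x)$ is a measurable symmetric operator on the symmetric matrices $\mathbb S^N$, bounded and uniformly positive definite. We write $a(\mathbf u,\mathbf v)=\int_\Omega A\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf v)$. Loads are identified with the functionals $\ell(\mathbf v)=\int_\Omega\mathbf f\cdot\mathbf v+\int_\Gamma\mathbf p\cdot\mathbf v$.

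For $0<\delta\le\zeta\le1$ and $\ell\in V'$, Korn's inequality gives a unique solution $U(\zeta,\ell)\in V$ of (1). With $C=C(\delta)$,

$$\|U(\zeta,\ell)\|_{V}\le C\|\ell\|_{V'},\qquad \|U(\zeta_1,\ell)-U(\zeta_2,\ell)\|_V\le C\|(\zeta_1-\zeta_2)\,\mathbf e(U(\zeta_1,\ell))\|_2.\tag{3}$$

Let $P_t$ be the semigroup generated by $\kappa\Delta$ with form domain $Z$. It is positive, contractive in every $L^q$, and dominates the Dirichlet semigroup of every ball in $\Omega$. Moreover [15],

$$\|P_tw\|_{q_2}\le Ct^{-\frac N2(1/q_1-1/q_2)}\|w\|_{q_1},\qquad1\le q_1\le q_2\le\infty.\tag{4}$$

**Lemma 1.** *Given $K\ge1$ and $c_0>0$, there is $C_1$ such that the following holds for large $n$. If $0\le w\le1$, $\|w\|_1\ge\rho_n^K$ and $1/(2n^2)\le\tau\le1$, then $P_\tau w\ge\exp(-C_1n^4)$ on $\{d\ge c_0\rho_n\}$.*

*Proof.* Take $R=c\rho_n^K$ with $c$ so small that $|\{d<4R\}|\le\rho_n^K/2$. By covering, some ball $B_R(y)$ with $d(y)\ge4R$ carries mass at least $cR^N\rho_n^K$. Comparison with the Dirichlet kernel of $B_{2R}(y)$ gives $P_{R^2}w(y)\ge c\rho_n^K$.

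We use the local Harnack inequality [13]. If $z\ge0$ is caloric for $t>0$ in the double of a ball of radius $R'$, then for $x_1,x_2$ in that ball and $s<t$,

$$z(s,x_1)\le z(t,x_2)\,(t/s)^C\exp C\Big(\frac{R'^2}{t-s}+\frac{t-s}{R'^2}\Big).$$

Let $d(x)\ge c_0\rho_n$. Since $\Omega$ is Lipschitz, $y$ is joined to $x$ by a chain of at most $Cn$ overlapping balls whose doubles lie in $\Omega$. One of them can be taken to be a fixed ball. Allot the time $c\tau R'^2/n$ to each other ball of radius $R'$, and the remaining time, at least $\tau/2$, to the fixed ball. Each exponential factor is at most $e^{Cn^3}$, and the powers multiply to $(\tau/R^2)^C\le e^{Cn}$. $\square$

**Lemma 2.** *Let $z\in L^2(t_0,t_1;Z)\cap H^1(t_0,t_1;Z')$ satisfy $0\le z\le1$ and $z'-\kappa\Delta z=Qz$ with $Q\in L^2$. Let $\psi\in C_c^\infty(\Omega)$ and $J(t)=\int\psi^2\log z(t)$. If $J(t_0)>-\infty$, then*

$$J(t_1)-J(t_0)\ge\int_{t_0}^{t_1}\Big(\int_\Omega\psi^2Q\,dx-\kappa\|\nabla\psi\|_2^2\Big)dt.$$

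*Proof.* Testing with $\psi^2/(z+\epsilon)$ and completing the square gives

$$\frac d{dt}\int\psi^2\log(z+\epsilon)\ge\int\psi^2Q\,\frac z{z+\epsilon}-\kappa\|\nabla\psi\|_2^2.$$

Monotone convergence shows first that $J(t)>-\infty$ for all $t$. Hence $z>0$ a.e. where $\psi\ne0$, and we may let $\epsilon\to0$ on both sides. $\square$

## 3 Focusing tractions

Fix $\eta\in(0,1)$ and put $g(z)=(1-z/\eta)_+$. In this section $N\ge3$ and $\mathbf f=0$.

**Definition 1.** A sequence $(\mathbf p_n,\psi_n)\in L^\infty(\Gamma)^N\times C_c^\infty(\Omega)$, defined for large $n$, is *focusing* if there are $\beta>1$ and $K\ge1$ such that

$$\|\mathbf p_n\|_{V'}\le C\rho_n^\beta,\qquad\|\psi_n\|_2=1,\qquad\|\nabla\psi_n\|_2\le C/\rho_n,\qquad d\ge c\rho_n\ \text{on }\operatorname{supp}\psi_n,$$

and

$$\int\psi_n^2\,g(z)\operatorname{div}U(1-z,\mathbf p_n)\ge1\quad\text{whenever }0\le z\le\eta,\ \ \|z\|_1\le\rho_n^K.\tag{5}$$

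**Proposition 1.** *For every $\beta\in(1,N/2)$ there is a tensor $A$ taking two isotropic values which admits a focusing sequence $\mathbf p_n=\rho_n^\beta\mathbf p_*$. Here $\mathbf p_*$ is the restriction to $\Gamma$ of a smooth field, and $\operatorname{supp}\psi_n\subset B$.*

*Proof.* *Step 1: the material.* Write $R=|x|$, $\omega=x/R$ and $\epsilon=N/2-\beta$. Define continuous functions $y,b$ on $(0,\infty)$ by

$$y(1)=b(1)=1,\quad y(2)=2^{\epsilon-N},\quad b(2)=2^\epsilon,\quad (y,b)(4R)=4^{-\beta}(y,b)(R),$$

and by requiring $y=y_0+y_1R^{-N}$ and $b=b_0+b_1R^{-N}$ on each interval $[2^j,2^{j+1}]$.

Across each such interval, one of the two functions is multiplied by $2^\epsilon$ and the other by $2^{\epsilon-N}$. Hence $y_1b_1<0$. Both $R^Ny$ and $R^Nb$ increase, so $y_0,b_0>0$. On the corresponding shell set

$$A\xi=k(\operatorname{tr}\xi)\,\mathrm{Id}+2\mu\,\xi^{\rm dev},\qquad k=\frac{b_0}{Ny_0}>0,\qquad2\mu=-\frac{b_1}{(N-1)y_1}>0.$$

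By scaling, $(k,\mu)$ takes only two values, which alternate. Use this tensor in $B$, and one of the two phases in $\Omega\setminus B$.

For $\mathbf u_*=y(R)x$ we have, in each shell,

$$A\mathbf e(\mathbf u_*)=b_0\mathrm{Id}+2\mu y_1R^{-N}(\mathrm{Id}-N\omega\otimes\omega).$$

This field is divergence free, and its radial traction $b(R)\omega$ is continuous. Since $|\nabla\mathbf u_*|\le CR^{-\beta}$ and a point has zero capacity, $\mathbf u_*\in H^1(B)^N$ solves the homogeneous system in $B$. Also $\operatorname{div}\mathbf u_*=Ny_0>0$.

*Step 2: a reciprocity identity.* Let $\psi_n(x)=\rho_n^{-N/2}\psi(x/\rho_n)$, where $\psi$ is radial, supported in $1<|x|<2$, and $\|\psi\|_2=1$. Let $\mathbf v_n\in H_0^1(B)^N$ solve $a(\mathbf v_n,\mathbf w)=\int\psi_n^2\operatorname{div}\mathbf w$ for all $\mathbf w\in H^1_0(B)^N$, and extend it by zero. By uniqueness, $\mathbf v_n$ is radial.

Denote by $\langle\mathbf w\rangle$ the mean of $\mathbf w\cdot\omega$ over $\partial B$. The functional $\int\psi_n^2\operatorname{div}\mathbf w-a(\mathbf v_n,\mathbf w)$ on $H^1(B)^N$ is $O(N)$-invariant and vanishes on $H_0^1(B)^N$. Averaging over $O(N)$ shows that it equals $c_n\langle\mathbf w\rangle$. The choice $\mathbf w=\mathbf u_*$ gives

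$$c_n=\int\psi_n^2\operatorname{div}\mathbf u_*=c_*\rho_n^{-\beta},\qquad c_*>0.$$

Define $\mathbf v_*\in V$ by $a(\mathbf v_*,\mathbf w)=\langle\mathbf w\rangle$ for all $\mathbf w\in V$. Then

$$\int\psi_n^2\operatorname{div}\mathbf w=a(\mathbf v_n+c_n\mathbf v_*,\mathbf w)\qquad\forall\,\mathbf w\in V.\tag{6}$$

The trace of $\mathbf v_*$ on $\Gamma$ is not zero. Otherwise its extension by zero across a piece of $\Gamma$ would solve the Lamé system with constant coefficients. By analyticity, $\mathbf v_*$ would vanish in the connected set $\Omega\setminus\overline B$. Then $a(\mathbf v_*,\mathbf v_*)=\langle\mathbf v_*\rangle=0$, although the functional $\langle\cdot\rangle$ is not zero. We may therefore choose a smooth $\mathbf p_*$ with $\int_\Gamma\mathbf p_*\cdot\mathbf v_*=2/c_*$.

*Step 3: a polynomial bound.* Write $\mathbf v_n=h(R)\omega$. We have $\|\mathbf v_n\|_{H^1}\le C\rho_n^{-N/2}$. The field $\Sigma=A\mathbf e(\mathbf v_n)-\psi_n^2\mathrm{Id}$ is radial and divergence free in $B$, so $\Sigma_\omega=\Sigma\omega\cdot\omega$ satisfies $R\Sigma_\omega'=\operatorname{tr}\Sigma-N\Sigma_\omega$.

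Thus $h$ and $\Sigma_\omega$ are bounded by $C\rho_n^{-C}$ in $H^1(\rho_n,1)$, and hence in $L^\infty(\rho_n,1)$. The constitutive law gives the same bound for $h'$. In $B_{\rho_n}$, uniqueness for the Dirichlet problem shows that $\mathbf v_n$ is a multiple of $\mathbf u_*$. Consequently $|\mathbf e(\mathbf v_n)|\le C\rho_n^{-C}|x|^{-\beta}$, and $\|\mathbf e(\mathbf v_n)\|_q\le C\rho_n^{-C}$ for a fixed $q\in(2,N/\beta)$.

*Step 4.* Let $\mathbf u=U(1-z,\mathbf p_*)$, so that $\|\mathbf u\|_V\le C$. By (6),

$$\int\psi_n^2\operatorname{div}\mathbf u=2\rho_n^{-\beta}+\int zA\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf v_n+c_n\mathbf v_*).$$

It follows that

$$\int\psi_n^2g(z)\operatorname{div}\mathbf u\ge\rho_n^{-\beta}\big(2-C\|z\,\mathbf e(\mathbf v_*)\|_2\big)-C\rho_n^{-C}\|z\|_1^{1/2-1/q}.$$

The norm $\|z\,\mathbf e(\mathbf v_*)\|_2$ tends to zero with $\|z\|_1$, uniformly for $0\le z\le\eta$. Hence (5) holds if $K$, and then $n$, are large. $\square$

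**Proposition 2.** *Every constant isotropic tensor admits a focusing sequence with $\|\mathbf p_n\|_{L^s(\Gamma)}\le C_s\rho_n^{(N-1)/s}$ for all $s\in(1,\infty)$.*

*Proof.* For this proof, move the origin to a point of $\Gamma$ near which $\Omega=\{x_1>\gamma(x')\}$ with $\gamma$ Lipschitz. Let $\mathbf i$ be the first basis vector, $\lambda,\mu$ the Lamé constants, and $h=-x_1|x|^{-N}$. Since $h$ is harmonic, the field

$$\mathbf w=(\lambda+3\mu)h\,\mathbf i-(\lambda+\mu)x_1\nabla h$$

solves the Lamé system away from $0$. Its divergence $2\mu\partial_1h$ is positive on the positive $x_1$-axis.

Take $\psi_n$ by rescaling a fixed function, with support in $B_{c\rho_n}(\rho_n\mathbf i)$ for a small $c$. Put $\mathbf w_n(x)=C_0\rho_n^N\mathbf w(x+\rho_n\mathbf i)$, with $C_0$ so large that $\operatorname{div}\mathbf w_n\ge2$ on this support. Near the origin in $\overline\Omega$,

$$|\nabla\mathbf w_n|\le C\rho_n^N(|x|+\rho_n)^{-N}.$$

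Let $\chi$ be a fixed cut-off, supported in the chart and away from $S$, and equal to $1$ near $0$. Set $\mathbf p_n=A\mathbf e(\chi\mathbf w_n)\nu$. The $L^s$ bound follows by integration.

The field $\chi\mathbf w_n$ solves (1) with $\zeta=1$, traction $\mathbf p_n$, and a body force of size $O(\rho_n^N)$. Hence $\|\mathbf p_n\|_{V'}\le C\rho_n^{N/2}$, and by (3)

$$\|U(1-z,\mathbf p_n)-\chi\mathbf w_n\|_V\le C(\rho_n^N+\|z\|_2).$$

The integral in (5) is therefore at least $2-C\rho_n^{-N/2}(\rho_n^N+\|z\|_2)$. We take $K=2N$. $\square$

## 4 The Model of Damage Evolution and Thresholds for Uniqueness

From now on, $\phi$ is measurable in $x$ and satisfies

$$|\phi(x,0,\zeta)|\le L,\qquad|\phi(x,\xi,\zeta)-\phi(x,\tilde\xi,\tilde\zeta)|\le L|\xi-\tilde\xi|+L(1+|\xi|)|\zeta-\tilde\zeta|.\tag{7}$$

We say that the source *confines the damage* if, for some $\delta\in(0,1)$,

$$\phi(x,\xi,1)\le0,\qquad\phi(x,\xi,\zeta)\ge0\ \text{ for }\zeta\le\delta,\qquad\delta\le\zeta_0\le1.\tag{8}$$

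We always write $z=1-\zeta$. Our main example is

$$\phi=-\chi_D(x)\,z\,g(z)\operatorname{tr}\xi,\qquad D\subset\Omega\ \text{open}.\tag{9}$$

Under this law, existing voids grow in dilatation and close in compression, and growth stops at $z=\eta$. It satisfies (7), and for $\zeta_0=1$ it satisfies (8) with $\delta=1-\eta$.

**Definition 2.** Let $\ell\in L^2(0,T;V')$. A *state* is a weak solution $(\zeta,\mathbf u)$ of (1)–(2) such that $0\le\zeta\le1$, $\zeta^{-1}\in L^1(\Omega_T)$, and

$$z\in L^2(0,T;Z)\cap H^1(0,T;Z'),\qquad\phi(\cdot,\mathbf e(\mathbf u),\zeta)\in L^2(\Omega_T),\qquad\mathbf u\in W_\zeta.$$

Here $W_\zeta$ is the space of [9]: the fields $\mathbf u$ and $\sqrt\zeta\,\mathbf e(\mathbf u)$ are square integrable, and $\mathbf u$ has zero trace on $S$. Equation (1) is tested with smooth fields vanishing on $S$. A state is *non-degenerate* if $\operatorname{ess\,inf}\zeta>0$, and *damaged* if $\zeta\not\equiv1$.

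This is Definition 4 of [9] without the lower barrier, to which we return in Remark 1. At almost every time at which $\zeta(t)$ is bounded away from zero, $\mathbf u(t)=U(\zeta(t),\ell(t))$.

**Lemma 3.** *Under (8), a state exists, and every state satisfies $\zeta\ge\delta$. Suppose that loads converge in $L^2(0,T;V')$ and initial data with values in $[\delta,1]$ converge in $L^2(\Omega)$. Then any corresponding states have a subsequence converging in $C([0,T];L^2)\times L^2(0,T;V)$ to a state for the limit data.*

*Proof.* Testing (2) with $(\delta-\zeta)_+$ gives the lower bound.

For $\theta\in L^2(\Omega_T)$, let $\hat\theta$ be its truncation to $[\delta,1]$. By (3), (7) and dominated convergence, the map $\theta\mapsto\phi(\cdot,\mathbf e(U(\hat\theta,\ell)),\hat\theta)$ is continuous in $L^2(\Omega_T)$ and has bounded range. Solving the heat equation with this source is a compact operation by the Aubin–Lions lemma, so Schauder's theorem gives a fixed point. Testing with $(\zeta-1)_+$ and $(\delta-\zeta)_+$ removes the truncation.

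For the last assertion, the same compactness gives a.e. convergence of the damage fields along a subsequence. Then (3) and (7) give strong convergence of the displacements and of the sources. The energy estimate for the heat equation concludes the proof. $\square$

**Theorem 1.** *Let $2\le q,r<\infty$ and $2/r+N/q\le2$. A non-degenerate state with $\mathbf e(\mathbf u)\in L^r(0,T;L^q)$ is the only non-degenerate state with its data. In particular, there is at most one non-degenerate state if*

$$\ell\in L^r(0,T;V'),\qquad\frac1r+\frac N4\le1.\tag{10}$$

*If $N=2$, a non-degenerate state is unique among all states.*

*Proof.* Let $(\zeta_1,\mathbf u_1)$ be the given state and $(\zeta_2,\mathbf u_2)$ a second non-degenerate one, with sources $\phi_1,\phi_2$. Put $1/\tilde q=1/2-1/q$ and $y(t)=\|\zeta_1(t)-\zeta_2(t)\|_{\tilde q}$, which is bounded. By (3) and (7),

$$\|\phi_1-\phi_2\|_2\le hy,\qquad h=C(1+\|\mathbf e(\mathbf u_1)\|_q)\in L^r(0,T).\tag{11}$$

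Since $N/(2q)\le1-1/r$, Duhamel's formula and (4) give

$$y(t)\le C\int_0^t(t-s)^{1/r-1}h(s)y(s)\,ds.$$

Suppose that $y=0$ a.e. on $(0,t_0)$, and let $E=(t_0,t_0+\tau)$. Fractional integration of order $1/r$ maps $L^j$ into $L^4$, where $1/j=1/r+1/4<1$. Hence

$$\|y\|_{L^4(E)}\le C\|h\|_{L^r(E)}\|y\|_{L^4(E)}.$$

For small $\tau$, independent of $t_0$, this forces $y=0$ on $E$. So the states coincide. Condition (10) is the case $q=2$, by (3).

Now let $N=q=r=2$, let $\zeta_1\ge\delta$, and let the second state be arbitrary. At times when $y\le\delta/2$ we have $\zeta_2\ge\delta/2$, so (11) holds. At the other times, $\|\phi_1-\phi_2\|_2\le(2/\delta)\|\phi_1-\phi_2\|_2\,y$. Thus (11) holds with a larger $h\in L^2(0,T)$, and the argument applies. $\square$

For the source (9) and $\zeta_0=1$, every traction has the undamaged state $(1,U(1,\mathbf p))$. We now construct others.

**Proposition 3.** *Let $\mathbf f=0$ and $\zeta_0=1$, and let $\phi$ be given by (9). Suppose that $(\mathbf p_n,\psi_n)$ is focusing and $\operatorname{supp}\psi_n\subset D$. There are $\Lambda,C_1>0$ such that, for every large $n_0$, some traction*

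$$\mathbf p(t)=\sum_{n\ge n_0}\Lambda\rho_n^{-2}\chi_{[1/n,\,s_n]}(t)\,\mathbf p_n,\qquad0\le s_n-1/n\le C_1n^4\rho_n^2,\tag{12}$$

*has a state with $\|z(s_n)\|_1\ge\rho_n^K$ for all $n\ge n_0$.*

*Proof.* Choose $\Lambda$ so that $\Lambda\rho_n^{-2}-\kappa\|\nabla\psi_n\|_2^2\ge\rho_n^{-2}$. Take $C_1$ from Lemma 1 with exponent $2K$, and put $J_n(t)=\int\psi_n^2\log z(t)\le0$.

Fix $j>n_0$. Start from the constant $z(0)=\rho_j^K/|\Omega|$ and apply no load until time $1/j$. Without load, the displacement and the source vanish. So Lemma 1 gives, for $n=j$,

$$J_n(1/n)\ge-C_1n^4.\tag{13}$$

Assume (13). From time $1/n$, apply the traction $\Lambda\rho_n^{-2}\mathbf p_n$ and follow a state given by Lemma 3. Stop at the first time $s_n\ge1/n$ at which $\|z\|_1\ge\rho_n^K$. Until then, (5) and Lemma 2 give

$$J_n(t)\ge-C_1n^4+\rho_n^{-2}(t-1/n).$$

Since $J_n\le0$, we obtain $s_n-1/n\le C_1n^4\rho_n^2$.

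Remove the load until time $1/(n-1)$. This pause lasts at least $1/(2(n-1)^2)$, and $\rho_n^K\ge\rho_{n-1}^{2K}$. Lemma 1 therefore gives (13) for $n-1$. Continue down to $n=n_0$, and apply no load afterwards.

Let $j\to\infty$ along a diagonal subsequence on which each $s_n$ converges. Since $\sum n^4\rho_n^{2\beta-2}<\infty$, the tractions converge in $L^2(0,T;V')$ to one of the form (12). By Lemma 3, a subsequence of the states converges to a state with $z(0)=0$. The convergence is uniform in time in $L^2(\Omega)$, so the lower bounds at the times $s_n$ persist. $\square$

**Theorem 2.** *Let $2\le r<\infty$, $1/r+N/4>1$ and $\eta\in(0,1)$. Take $\mathbf f=0$, $\zeta_0=1$ and the source (9) with $D=B$. There are a tensor with two isotropic values and a smooth field $\mathbf p_*$ with the following property. For some $\alpha\ge0$ of arbitrarily small norm in $L^r(0,T)$, the traction $\alpha(t)\mathbf p_*(x)$ has infinitely many states. All of them satisfy $1-\eta\le\zeta\le1$.*

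*Proof.* The hypothesis implies $N\ge3$ and allows us to choose $\beta\in(2-2/r,N/2)$. Use Proposition 1. The traction (12) then equals $\alpha\mathbf p_*$, where

$$\|\alpha\|_{L^r}^r\le C\sum_{n\ge n_0}n^4\rho_n^{(\beta-2)r+2}.$$

The exponent of $\rho_n$ is positive.

Choose strictly increasing large integers $n_i$ and disjoint windows $[T_i,T_i+2/n_i]\subset(0,T)$. In the $i$th window, place a translate of (12) with $n_0=n_i$. The sum of these tractions has finite norm, which is small if $n_1$ is large.

For each $i$, keep $\zeta=1$ until $T_i$, follow Proposition 3 in the $i$th window, and continue by Lemma 3. These states first become damaged at different times, so they are distinct. $\square$

Thus (10) is sharp in every dimension. For a homogeneous body the threshold is different.

**Theorem 3.** *Let $N\ge3$ and let $A$ be constant and isotropic. Suppose that $\partial\Omega$ is smooth and that both $S$ and $\Gamma$ are closed.*

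*(i) For $(N+1)/2\le s<\infty$ there is $\eta_0>0$ with the following property. If $\mathbf p\in L^s(\Gamma_T)^N$ and $\mathbf f\in L^s(\Omega_T)^N$, then a state with $\zeta\ge1-\eta_0$ is the only non-degenerate state with its data.*

*(ii) Take any $\eta\in(0,1)$, $\mathbf f=0$, $\zeta_0=1$ and the source (9) with $D=\Omega$. There is a traction in $L^2(0,T;V')$ which belongs to $L^s(\Gamma_T)^N$ for all $s<(N+1)/2$ and has infinitely many states, all with $\zeta\ge1-\eta$.*

*Proof.* (i) Put $q=Ns/(N-1)$, and let $W_S^{1,q}$ denote the $W^{1,q}$ fields vanishing on $S$. By the classical $L^q$ theory ([1], with duality and interpolation), the Lamé operator is an isomorphism from $W_S^{1,q}$ onto $(W_S^{1,q'})'$. A Neumann series extends this to $\zeta A$ when $\|z\|_\infty\le\eta_0$.

The trace embedding $W^{1,q'}(\Omega)\to L^{s'}(\partial\Omega)$ and the Sobolev embedding now give $\mathbf e(\mathbf u)\in L^s(0,T;L^q)$. Since $2/s+N/q=(N+1)/s\le2$, Theorem 1 applies.

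(ii) With the sequence of Proposition 2, the traction (12) satisfies

$$\|\mathbf p\|_{L^s(\Gamma_T)}^s\le C_s\sum_{n\ge n_0}n^4\rho_n^{N+1-2s}.$$

Use the windows from the proof of Theorem 2. Each index $n$ occurs in at most $n$ windows, so the total norm is finite for every $s<(N+1)/2$. $\square$

The Lipschitz constant of (9) in $\zeta$ grows with the strain. The next result shows that this is not the reason for the exponent $4$. Here the damage affects its source only through the equilibrium equation.

**Theorem 4.** *Let $N=3$ and $2\le r<4$. There are a tensor $A$, a source $\phi(x,\xi)\in[-1,0]$ which is a $1$-Lipschitz function of $\operatorname{tr}\xi$, and a force $\mathbf f=\alpha(t)\mathbf f_*(x)$ with $\alpha\in L^r(0,T)$ and $\mathbf f_*\in C_c^\infty(\Omega)^3$, such that the problem with $\mathbf p=0$ and $\zeta_0=1$ has at least two states with $\zeta\ge3/4$.*

*Proof.* *Step 1: the data.* Choose $\beta\in(2-2/r,3/2)$ and put $\epsilon=3/2-\beta$. With $R=|x|$ and $\omega=x/R$, define

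$$E=\mathrm{Id}-\beta\,\omega\otimes\omega,\qquad\Sigma=\omega\otimes\omega+(1-\beta/2)(\mathrm{Id}-\omega\otimes\omega),$$

$$A\xi=\xi-\frac{E\cdot\xi}{|E|^2}E+\frac{\Sigma\cdot\xi}{2\epsilon}\Sigma.$$

Since $\Sigma\cdot E=2\epsilon$, this tensor is positive definite and $AE=\Sigma$. For $\mathbf u_*=R^{-\beta}x$, the stress $R^{-\beta}\Sigma$ is divergence free, and

$$A\mathbf e(\mathbf u_*)\cdot\mathbf e(y(R)x)=R^{-2}(R^{3-\beta}y)'.\tag{14}$$

The field $\mathbf u^*=R^{\beta-3}x$ also solves the homogeneous system away from $0$. Indeed, the vector field $A\mathbf e(\mathbf u^*)\mathbf u_*$ is a multiple of $R^{-3}x$, so it is divergence free. By (14), the radial vector $\operatorname{div}A\mathbf e(\mathbf u^*)$ is then orthogonal to $\mathbf u_*$, and hence zero.

Let $\chi\in C_c^\infty(B)$ be radial and equal to $1$ on $B_{1/2}$. Put $\mathbf u_0=\chi\mathbf u_*$, $\mathbf f_*=-\operatorname{div}A\mathbf e(\mathbf u_0)$ and $\theta=\operatorname{div}\mathbf u_*=(3-\beta)R^{-\beta}$. We will fix $\Lambda$ first, and then a large $n_0$.

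For $n\ge n_0$, let $\alpha=a_n:=\Lambda\rho_n^{\beta-2}$ on $(\rho_{n+1}^2,\rho_n^2]$, and let $\alpha=0$ afterwards. Then $\alpha\le\Lambda t^{\beta/2-1}$, so $\alpha\in L^r$. Define

$$\phi(x,\xi)=-\sum_{n\ge n_0}\chi_{B_{\rho_n}}(x)\,\Theta\big(\operatorname{tr}\xi-a_n\theta(x)\big),\qquad\Theta(b)=\min\{|b|,(2-|b|)_+\}.$$

We have $a_{n+1}\ge2a_n$, $\theta\ge1$ in $B$, and we may assume $a_{n_0}\ge8$. So for each $x$ the summands have disjoint supports, none of which contains $\xi=0$. Thus $\phi$ has the stated properties, and $(1,\alpha\mathbf u_0)$ is a state.

For $j>n_0$, start from $z(0)=\rho_j^2\chi_{B_{\rho_j}}$ and switch the force on only at time $\rho_j^2$. To apply Lemma 3, multiply $\phi$ by a Lipschitz function of $\zeta$ which rises from $0$ on $[0,1/2]$ to $1$ on $[3/4,1]$. This factor is inactive, because $|\phi|\le1$ gives $z\le\rho_{n_0}^2\le1/4$. Similarly, $z\le t$ for $t\ge\rho_j^2$.

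Put $\Phi=-\phi(x,\mathbf e(\mathbf u))$, $\mathbf w=U(\zeta,\mathbf f_*)-\mathbf u_0$, and

$$X(t)=\||x|^{-\beta}z(t)\|_2,\qquad G(t)=\|z(0)\|_1+\int_0^t\|\Phi\|_1\,ds.$$

Below, $t\in(\rho_{n+1}^2,\rho_n^2]$ with $n_0\le n<j$, and $\rho=\rho_n$. Constants are independent of $j$ and $n_0$, and only $C_\Lambda$ depends on $\Lambda$.

By (3), $\|\mathbf w\|_V\le CX$. Writing $b=a_n\operatorname{div}\mathbf w$, we have

$$\Phi\le|b|\ \text{in }\Omega,\qquad\Phi\ge|b|-b^2\ \text{in }B_\rho,\qquad\Phi\le16(\operatorname{div}\mathbf w)^2\ \text{outside }B_\rho.\tag{15}$$

For the last inequality, note that outside $B_\rho$ only summands of index less than $n$ occur. These vanish unless $|b|\ge a_n/4$.

*Step 2: an upper bound.* Splitting $\Omega$ at $|x|=\sqrt\tau$ and using (4) gives

$$\||x|^{-\beta}P_\tau F\|_2\le C\tau^{-\beta/2}\min\{\|F\|_2,\ \tau^{-3/4}\|F\|_1\}.$$

Let $Y=\sup_{s\le t}s^{\beta/2+3/4}X(s)$, which is finite. Apply Duhamel's formula on $((1-\sigma)s,s)$, $0<\sigma\le1/2$, using $\|z\|_1\le G$ and $\|\Phi\|_2\le C\alpha X$. This yields

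$$Y\le C_\sigma G(t)+C\Lambda\sigma^{1-\beta/2}Y.$$

Choosing $\sigma$ small, we find

$$X(t)\le C_\Lambda t^{-\beta/2-3/4}G(t).\tag{16}$$

*Step 3: the damage stays near the origin.* We also have $X\le Ct$. By (15) and (16), the integral of $\Phi(t)$ outside $B_\rho$ is at most $CX^2\le C_\Lambda t^{-1/2}G(t)$.

The radius $\rho$ increases with time. So at most $C_\Lambda t^{1/2}G(t)$ of the mass $G(t)$ has been supplied outside $B_\rho$. For large $n_0$ this is at most $G(t)/2$. Since $P_s\chi_{B_\rho}\ge c$ on $B_\rho$ for $s\le\rho^2$, Duhamel's formula gives

$$\int_{B_\rho}z(t)\ge cG(t).\tag{17}$$

*Step 4: growth.* Let $\mathbf v=\mathbf u_*$ in $B_\rho$ and $\mathbf v=\rho^{2\epsilon}\chi\mathbf u^*$ outside $B_\rho$. Then $\mathbf v\in V$ and $\|\mathbf v\|_V\le C$. Equation (1) gives

$$a(\mathbf w,\mathbf v)=\int zA\mathbf e(\mathbf u_0)\cdot\mathbf e(\mathbf v)+\int zA\mathbf e(\mathbf w)\cdot\mathbf e(\mathbf v).$$

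The traction of $\mathbf v$ jumps across $\partial B_\rho$ by a fixed multiple of $\rho^{-\beta}\omega$. Its only other residual lies where $\nabla\chi\ne0$ and has size $O(\rho^{2\epsilon})$. Hence

$$|a(\mathbf w,\mathbf v)|\le C\rho^{-\beta}\int_{B_\rho}|\operatorname{div}\mathbf w|+C\rho^{2\epsilon}X.$$

By (14), $A\mathbf e(\mathbf u_0)\cdot\mathbf e(\mathbf v)$ equals $2\epsilon R^{-2\beta}$ in $B_\rho$, vanishes in $B_{1/2}\setminus B_\rho$, and is $O(\rho^{2\epsilon})$ elsewhere. The integral containing $z\,\mathbf e(\mathbf w)$ is $O(\rho^2X)$. Therefore (16) and (17) imply

$$c\rho^{-2\beta}G\le C\rho^{-\beta}\int_{B_\rho}|\operatorname{div}\mathbf w|+C_\Lambda\rho^{\epsilon-2\beta}G.$$

For large $n_0$ the last term is absorbed. Now (15) and (16) give

$$G'\ge c\Lambda\,G/t-C_\Lambda t^{-7/2}G^2.$$

Fix $\Lambda$ so that $c\Lambda=4$. Then $\gamma=t^{-5/2}G$ satisfies $t\gamma'\ge\gamma(3/2-C_\Lambda\gamma)$ and $\gamma(\rho_j^2)=|B|$. So $\gamma$ is bounded below independently of $j$. By (17), $\|z(t)\|_1\ge c't^{5/2}$ on $(\rho_j^2,\rho_{n_0}^2]$, with $c'>0$ independent of $j$. Letting $j\to\infty$ in Lemma 3 gives a damaged state with $\zeta_0=1$. $\square$

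## 5 Setting of the Optimal Control Problem and the Gap Theorem

Fix $C_{\mathbf p}>0$. Let $\Xi$ consist of the triples $(\mathbf p,\zeta,\mathbf u)$ such that $\|\mathbf p\|_{L^2(\Gamma_T)}\le C_{\mathbf p}$ and $(\zeta,\mathbf u)$ is a state for $\mathbf p$. The cost functional of [9] is

$$I(\mathbf p,\zeta,\mathbf u)=\int_{\Omega_T}\Big(|\mathbf u-\mathbf u_d|^2+|\zeta-1|+\zeta|\mathbf e(\mathbf u)|^2\Big)\,dx\,dt,$$

where $\mathbf u_d\in L^2(\Omega_T)^N$. For $2\le r\le\infty$, let $m_r$ be the infimum of $I$ over the triples in $\Xi$ with $\mathbf p\in L^r(0,T;L^2(\Gamma)^N)$. Thus $m_2$ is the optimal value.

**Remark 1.** The example of Theorem 2 meets the hypotheses of [9, Theorem 3]. Its source is supported in $B$, is affine in the strain, and is bounded by $C\sqrt\zeta\,|\xi|$. Together with the compactness of the damage fields, this gives the weak continuity and the bound required in $(\mathfrak M)$.

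For the barrier, let $H\in Z$ minimize the Dirichlet integral subject to $H\ge1$ on $B$. Then $0\le H\le1$, $H$ is a weak supersolution, and $H$ tends to zero at $\Gamma$. The source vanishes where $z>\eta H$. Testing with $(z-\eta H)_+$ shows that every state satisfies $\zeta\ge1-\eta H$. So the constraint [9, (44)] is inactive for the barrier $(1-\eta H)\min\{1,|x|\}$.

**Lemma 4.** *Let $\mathbf f=0$ and $\zeta_0=1$, and let $\phi$ be given by (9). The displacement of a damaged state is not the undamaged displacement of any traction in $L^2(\Gamma_T)^N$.*

*Proof.* Suppose that it is. Fix a time at which $z\in Z$ and both equilibrium equations hold. Let $\varphi$ be a smooth field vanishing on $S$. Since $z\varphi\in V$ has zero trace, the undamaged equation gives

$$\int zA\mathbf e(\mathbf u)\cdot\mathbf e(\varphi)+\int(A\mathbf e(\mathbf u)\nabla z)\cdot\varphi=0.$$

For $\varphi\in C_c^\infty(\Omega)^N$, the first integral is the difference of the two equilibrium equations, so it vanishes. Hence $A\mathbf e(\mathbf u)\nabla z=0$ a.e.

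The first integral therefore vanishes for every $\varphi$, and by density for $\varphi=\mathbf u$. Thus $z\,\mathbf e(\mathbf u)=0$ a.e. in $\Omega_T$. The source (9) is then zero, and $z\equiv0$, a contradiction. $\square$

**Theorem 5.** *(i) Assume (7) and (8). Let $r\ge2$, $1/r+N/4\le1$ and $\mathbf f\in L^r(0,T;L^2)$. Then $m_r$ equals the infimum over smooth tractions. In particular, $m_2=m_\infty$ for $N=2$, and $m_4=m_\infty$ for $N=3$.*

*(ii) Let $N=3$ and $2\le r<4$, and take the material, source and data of Theorem 2. For all $T,C_{\mathbf p},M>0$ there is $\mathbf u_d\in C_c^\infty(\Omega_T)^3$ such that*

$$m_2\le m_r\le m_4-M.$$

*Optimal triples exist, but no optimal traction belongs to $L^4(0,T;L^2(\Gamma)^3)$. Every optimal traction also has an undamaged state, whose cost exceeds the optimal cost by at least $M$.*

*Proof.* (i) Let $(\mathbf p,\zeta,\mathbf u)\in\Xi$ with $\mathbf p\in L^r(0,T;L^2)$. Approximate $\mathbf p$ in $L^2(\Gamma_T)$ by smooth tractions of norm at most $C_{\mathbf p}$. By Lemma 3 they have states, and a subsequence converges strongly to a non-degenerate state for $\mathbf p$. By Theorem 1 this state is $(\zeta,\mathbf u)$. The costs converge.

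(ii) Let $\mathscr U$ be the set of displacements of the undamaged triples in $\Xi$. It is the image of a closed ball of $L^2(\Gamma_T)^3$ under a bounded linear map. So it is bounded, closed and convex in $L^2(\Omega_T)^3$.

Theorem 2 provides a damaged triple $(\bar{\mathbf p},\bar\zeta,\bar{\mathbf u})\in\Xi$ with $\bar{\mathbf p}\in L^r(0,T;L^2)$. By Lemma 4, $\bar{\mathbf u}\notin\mathscr U$. Separation and density give $\mathbf w\in C_c^\infty(\Omega_T)^3$ such that

$$(\bar{\mathbf u},\mathbf w)_{L^2}\ge1+\sup_{\mathbf u\in\mathscr U}(\mathbf u,\mathbf w)_{L^2}.$$

Take $\mathbf u_d=\lambda\mathbf w$ with $\lambda>0$. By (3), on $\Xi$ we have

$$I=\lambda^2\|\mathbf w\|_{L^2}^2-2\lambda(\mathbf u,\mathbf w)_{L^2}+I_0,\qquad0\le I_0\le C,$$

with $C$ independent of $\lambda$. Choose $\lambda$ with $2\lambda-C\ge M$. Then every undamaged triple costs at least $I(\bar{\mathbf p},\bar\zeta,\bar{\mathbf u})+M$. By Theorem 1 and Lemma 3, a traction in $L^4(0,T;L^2)$ has only the undamaged state. Hence $m_4\ge m_r+M$.

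Existence follows as in [9]. Along a subsequence of a minimizing sequence, the tractions and displacements converge weakly, and the damage fields converge a.e. and stay in $[1-\eta,1]$. Both equations are affine in $\mathbf u$, so they pass to the limit, and $I$ is lower semicontinuous.

Finally, every traction has an undamaged state, and all undamaged triples cost at least $m_2+M$. This proves the remaining assertions. $\square$

## References

1. S. Agmon, A. Douglis, L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II*, Comm. Pure Appl. Math., **17**(1964), 35–92.
2. D. Albritton, E. Brué, M. Colombo, *Non-uniqueness of Leray solutions of the forced Navier–Stokes equations*, Ann. of Math., **196**(2022), 415–455.
3. P. Baras, J. A. Goldstein, *The heat equation with a singular potential*, Trans. Amer. Math. Soc., **284**(1984), 121–139.
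4. X. Cabré, Y. Martel, *Existence versus explosion instantanée pour des équations de la chaleur linéaires avec potentiel singulier*, C. R. Acad. Sci. Paris, **329**(1999), 973–978.
5. E. De Giorgi, *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital., **1**(1968), 135–137.
6. M. H. Farshbaf-Shaker, C. Heinemann, *A phase field approach for optimal boundary control of damage processes in two-dimensional viscoelastic media*, arXiv:1502.02952.
7. M. Frémond, B. Nedjar, *Damage, gradient of damage and principle of virtual power*, Int. J. Solids Struct., **33**(1996), 1083–1103.
8. H. Jia, V. Šverák, *Are the incompressible 3d Navier–Stokes equations locally ill-posed in the natural energy space?*, J. Funct. Anal., **268**(2015), 3734–3766.
9. P. I. Kogut, G. Leugering, *On existence of optimal solutions to boundary control problem for an elastic body with quasistatic evolution of damage*, in: Continuous and Distributed Systems, Springer, 2014.
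10. K. L. Kuttler, *Quasistatic evolution of damage in an elastic-viscoplastic material*, Electron. J. Differential Equations, No. 147 (2005), 1–25.
11. K. L. Kuttler, M. Shillor, *Quasistatic evolution of damage in an elastic body*, Nonlinear Anal. Real World Appl., **7**(2006), 674–699.
12. R. Lasarzik, E. Rocca, R. Rossi, *Existence and weak-strong uniqueness for damage systems in viscoelasticity*, arXiv:2409.00528.
13. P. Li, S.-T. Yau, *On the parabolic kernel of the Schrödinger operator*, Acta Math., **156**(1986), 153–201.
14. J. Nečas, M. Štípl, *A paradox in the theory of linear elasticity*, Apl. Mat., **21**(1976), 431–433.
15. E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton University Press, 2005.
16. A. C. Ponce, N. Wilmet, *Optimal control of nonlinear elliptic problems with sparsity*, arXiv:1712.06159.
17. V. V. Zhikov, *Weighted Sobolev spaces*, Mat. Sb., **189**(8)(1998), 27–58.
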